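# Forward variable selection with the CRPS: a sharp factor of two in additive models with independent covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward selection with the continuous ranked probability score (CRPS) is used to obtain small models for probabilistic prediction. Velthoen, Cai and Jongbloed proved that, for independent covariates and under a non-degeneracy condition, its population version returns exactly the relevant variables. We study how the smaller sets found along the way compare with the best subsets. For additive models with independent covariates and finite variance, we prove that $\min\{3k,\,2k+23\}$ forward steps reach a population risk no larger than that of the best $k$ variables. If each additive component is unimodal or infinitely divisible, $2k$ steps suffice.

For every $k\ge2$ we construct a linear model with independent unimodal covariates in which $2k-1$ steps do not suffice. For the energy score with exponent $\alpha\in(1,2)$, the worst-case number of steps in the same additive models is $2k/\alpha$, up to an additive constant.

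## 1 Introduction

A probabilistic forecast is easier to interpret when it depends on few covariates. In the post-processing of weather forecasts there are many candidate predictors, and most of them may carry some information on the response. For this setting Velthoen, Cai and Jongbloed [11] proposed to add variables one at a time, each time taking the one that most reduces the CRPS risk. Their Theorem 2.1 shows that, for independent covariates and under a non-degeneracy condition, the population procedure returns the smallest set of minimal risk.

That set contains every relevant variable, however weak. In the application of [11] the procedure stops after fewer than ten percent of the covariates, and the theorem says nothing about the risk of an incomplete set. This leads to the question: how many forward steps are needed to predict as well as the best $k$ variables?

Under the assumptions of [11] alone there is no bound in terms of $k$ (Remark 2.3). We therefore consider additive models with independent covariates. With squared error loss the answer is then $k$, because explained variances add up. The CRPS behaves differently, since the value of a covariate depends on the whole distribution of what is still unexplained.

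Guarantees for greedy selection are usually expressed through the submodularity ratio of Das and Kempe [3], which compares the joint gain of a set with the sum of its individual gains. It is bounded through sparse eigenvalues in [3] and through restricted strong convexity in [5]. Bian et al. [1] show that when gains are supermodular, the greedy algorithm attains at least this ratio times the optimum. The counting argument in our Theorem 2.1 is a variant of theirs. These papers do not bound the ratio for the CRPS.

The CRPS gain is also one of the kernel sensitivity indices for which Da Veiga [2] gives an ANOVA decomposition, and it is related to the Cramér–von Mises indices of [6]. In that language, we need a lower bound on the share of the main effects. The nearest result we know is that of Gotsman and Linial [8]: a linear threshold function of independent uniform signs has at least half of its Fourier weight in degrees zero and one. That bound counts the constant term and concerns one input distribution, so it does not give what is needed here.

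In this paper we show that in additive models with independent covariates the ratio is at least $1/3$. It is at least $1/2$ for unimodal or infinitely divisible components, and $1/2$ holds in general up to a term involving only the largest individual gain. Together with a matching example, this determines the worst-case number of forward steps. For $k\geq2$ it is exactly $2k$ for unimodal components, and it lies between $2k$ and $\min\{3k,2k+23\}$ for arbitrary components of finite variance.

The paper is organized as follows. Section 2 gives the set-up, the guarantee and the example. Section 3 proves the inequality behind the guarantee. Section 4 treats energy scores, taking up the question about other loss functions raised in [11]. We close with a discussion in Section 5.

## 2 Forward selection and the best subset

Throughout, $X_1,\dots,X_d,\epsilon$ are independent and
$$
Y=\sum_{j=1}^d Z_j+\epsilon,\qquad Z_j=f_j(X_j), \tag{2.1}
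$$
where $\epsilon$ and the *components* $Z_j$ have finite variance. As in [11], the risk of $J\subseteq\{1,\dots,d\}$ is
$$
R(J)=\mathbb E\int_{-\infty}^{\infty}\big(I(Y\le z)-F_{Y|\mathbf X^J}(z\mid \mathbf X^J)\big)^2\,dz .
$$
We write $G(J)=R(\emptyset)-R(J)$ for the gain of $J$, and $G_k^*=\max_{|S|=k}G(S)$. For disjoint $A$ and $S$, let $\Delta(S|A)=R(A)-R(A\cup S)$ and $\Delta(j|A)=\Delta(\{j\}|A)$.

For $\delta\ge0$, a *$\delta$-forward path* is a sequence $\emptyset=J_0\subset J_1\subset\dots\subset J_d$ with $|J_l|=l$ and
$$
R(J_l)\le\min_{j\notin J_{l-1}}R(J_{l-1}\cup\{j\})+\delta .
$$
The population procedure of [11] is the case $\delta=0$.

Let $W_0=\epsilon-\epsilon'$ and $W_j=Z_j-Z_j'$, where primes on random variables denote independent copies. Their characteristic functions $\varphi_0,\dots,\varphi_d$ take values in $[0,1]$. Given $\mathbf X^J$, the response is a shift of $\epsilon+\sum_{j\notin J}Z_j$. We use the identities
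$$
\int F_V(1-F_V)\,dz=\tfrac12\mathbb E|V-V'|,\qquad |v|=\frac2\pi\int_0^\infty\frac{1-\cos tv}{t^2}\,dt,
$$
the second of which is also the starting point of [9]. They give
$$
R(J)=\frac12\,\mathbb E\Big|W_0+\sum_{j\notin J}W_j\Big|
=\frac1\pi\int_0^\infty\Big(1-\varphi_0\prod_{j\notin J}\varphi_j\Big)\frac{dt}{t^2}. \tag{2.2}
$$
Hence
$$
\Delta(j|A)=\frac1\pi\int_0^\infty(1-\varphi_j)\,\varphi_0\prod_{i\notin A\cup\{j\}}\varphi_i\,\frac{dt}{t^2}, \tag{2.3}
$$
which is nonnegative and nondecreasing in $A$.

We call a random variable *unimodal* if its distribution function is convex to the left of some point and concave to the right of it. An atom at that point is allowed.

**Theorem 2.1.** *In model (2.1), let $N_k=\min\{3k,\,2k+23\}$. If each $Z_j$ is unimodal or infinitely divisible, let $N_k=2k$ instead. Then every $\delta$-forward path satisfies*
$$
G(J_m)\ge\min\Big\{1,\frac m{N_k}\Big\}\,\big(G_k^*-N_k\delta\big),\qquad 1\le k,m\le d .
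$$
*In particular, if $\delta=0$ and $N_k\le d$, then $R(J_{N_k})\le\min_{|S|=k}R(S)$.*

*Proof.* Theorem 3.4 below shows that for disjoint $A$ and $S\neq\emptyset$,
$$
\Delta(S|A)\le N_{|S|}\max_{j\in S}\Delta(j|A). \tag{2.4}
$$
Let $\gamma\ge0$ be the smallest gain among the first $m$ steps, and let $A$ be the selected set just before a step with this gain. Then
$$
G(J_m)\ge G(A)+(m-|A|)\gamma ,
$$
and $\Delta(j|A)\le\gamma+\delta$ for all $j\notin A$.

Fix $S$ with $|S|=k$, and put $s=|S\setminus A|$ and $N_0=0$. Add the elements of $A\setminus S$ to $S$ in the order in which they were selected. By (2.3), each gains at least as much as it did on the path. Applying (2.4) to $S\setminus A$, we get
$$
G(S)+|A\setminus S|\,\gamma\le G(A\cup S)\le G(A)+N_s(\gamma+\delta).
$$
Since $|A|-|A\setminus S|=k-s$ and $N_s+k-s\le N_k$, it follows that
$$
G(S)\le G(J_m)+(N_k-m)\gamma+N_k\delta .
$$
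For $m\ge N_k$ this gives the claim. For $m<N_k$, use $\gamma\le G(J_m)/m$. ∎

The next theorem shows that $2k$ cannot be lowered. Put
$$
\kappa_k=k+\sqrt{k(k-1)},
$$
so that $2k-1<\kappa_k<2k$ for $k\ge2$.

**Theorem 2.2.** *Let $k\ge2$ and $\eta>0$. There is a model $Y=X_1+\dots+X_{3k-1}+\epsilon$, with independent unimodal covariates of finite variance and independent normal noise, in which every $0$-forward path satisfies*
$$
G(J_m)\le(1+\eta)\frac m{\kappa_k}\,G_k^*,\qquad 1\le m\le 2k-1 .
$$
*In particular, for small $\eta$ we have $R(J_{2k-1})>\min_{|S|=k}R(S)$.*

*Proof.* Fix $c$ with
$$
\sqrt k-\sqrt{k-1}<c<(1+\eta)\big(\sqrt k-\sqrt{k-1}\big),
$$
and let $\theta\in(0,1)$. Take $X_1,\dots,X_k\sim N(0,\pi)$ and $\epsilon\sim N(0,\pi\theta)$. The other $2k-1$ covariates, which we call rare, are $X_j=B_j\xi_j$. Here $B_j\sim\mathrm{Bernoulli}(\theta)$, and $\xi_j$ is an independent exponential variable with mean $c/\theta$. All covariates are unimodal.

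Suppose that $J$ omits $a$ normal and $b$ rare covariates. We claim that
$$
(1-\theta)^{2b}\big(\sqrt{a+\theta}+bc\big)\le R(J)\le\sqrt{a+\theta}+bc . \tag{2.5}
$$
The normal terms in (2.2) alone have risk $\sqrt{a+\theta}$, and each rare covariate has $\frac12\mathbb E|W_j|\le c$. This gives the upper bound.

For the lower bound, consider the $2b$ Bernoulli variables that occur in (2.2). They all vanish with probability $(1-\theta)^{2b}$, and then only the normal terms remain. Exactly one is nonzero with probability $2b\theta(1-\theta)^{2b-1}$. In that case the conditional mean of the absolute value is at least $c/\theta$, by Jensen's inequality. This proves (2.5).

Thus $R(J)\to\sqrt a+bc$ as $\theta\to0$. As long as no normal covariate has been selected, the limiting gain is $c$ for a rare covariate and $\sqrt k-\sqrt{k-1}<c$ for a normal one. For small $\theta$, the first $2k-1$ steps therefore select rare covariates. Hence $G(J_m)\to mc$, while $G_k^*\ge G(\{1,\dots,k\})\to\sqrt k$. The result follows from $(\sqrt k-\sqrt{k-1})/\sqrt k=1/\kappa_k$. ∎

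**Remark 2.1.** By (2.3), $\Delta(j|A)>0$ whenever $Z_j$ is not almost surely constant. So every model (2.1), including this example, satisfies the assumptions of [11, Theorem 2.1].

**Remark 2.2.** If the estimated risk of every candidate set is within $\delta/2$ of its true risk, the estimated path is a $\delta$-forward path. On that event Theorem 2.1 applies to the out-of-bag random forest estimates of [11].

**Remark 2.3.** Additivity cannot simply be dropped. Let the $X_j$ be independent uniform signs and let $Y\in\{0,1\}$ satisfy
$$
\mathbb P(Y=1|\mathbf X)=\tfrac12+\tfrac14X_1X_2+\theta^2(X_1+X_2)+\theta\sum_{j\ge3}X_j ,
$$
with $\theta>0$ small. Then $G(J)=\operatorname{Var}\mathbb E[Y|\mathbf X^J]$, and the assumptions of [11, Theorem 2.1] hold. The first $d-2$ steps select $X_3,\dots,X_d$ and gain $(d-2)\theta^2$, whereas $G_2^*\ge1/16$.

## 3 Joint gains and individual gains

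In this section we prove (2.4). Fix disjoint sets $A$ and $S\ne\emptyset$. Let $U=W_0+\sum_{j\notin A\cup S}W_j$, with characteristic function $\varphi_U\ge0$, and define the positive linear functional
$$
\Lambda(h)=\frac1\pi\int_0^\infty\varphi_U(t)\,h(t)\,\frac{dt}{t^2}.
$$
For $j\in S$ put $p_j=1-\varphi_j$, and let
$$
P_0=\prod_{j\in S}(1-p_j),\qquad P_1=\sum_{j\in S}p_j\prod_{i\in S\setminus\{j\}}(1-p_i).
$$
At each $t$, these are the probabilities of no success and of exactly one success in independent trials with success probabilities $p_j(t)$. By (2.2) and (2.3),
$$
\Delta(S|A)=\Lambda(1-P_0),\qquad \sum_{j\in S}\Delta(j|A)=\Lambda(P_1). \tag{3.1}
$$
A factor of two thus amounts to $\Lambda(P_0+2P_1-1)\ge0$. The integrand can change sign and $\varphi_U$ can oscillate. We will bound the integrand from below by functions on which $\Lambda$ is nonnegative for every $U$.

### 3.1 Intermezzo: characteristic functions

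We use three classical facts; see [4, Chapter 1].

- **(U1)** A symmetric unimodal law is a mixture of uniform laws on intervals $[-v,v]$, $v\geq0$ (Khinchin).
- **(U2)** The difference of two independent copies of a unimodal variable is unimodal (Hodges and Lehmann).
- **(U3)** Symmetric unimodal laws are closed under convolution (Wintner), mixtures and weak limits.

**Lemma 3.1.** *Let $V$ be symmetric, of finite variance and independent of $U$. Suppose that its characteristic function $\psi$ satisfies $|t\psi'(t)|\le C\min\{1,t^2\}$ for some $C$. Then*
$$
\Lambda(\psi-t\psi'-1)=\tfrac12\,\mathbb E\big[\,|U|\,I(|U|\le|V|)\big]\ge0 .
$$

*Proof.* Since $\frac12(|u+v|+|u-v|)=\max\{|u|,|v|\}$, we have for $r>0$
$$
\Lambda\big(1-\psi(r\,\cdot)\big)=\tfrac12\big(\mathbb E|U+rV|-\mathbb E|U|\big)=\tfrac12\,\mathbb E\big(r|V|-|U|\big)_+ . \tag{3.2}
$$
By Fubini's theorem, the left side is an integral of the continuous function
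$$
r\mapsto-\frac1\pi\int_0^\infty\varphi_U(u/r)\,\psi'(u)\,\frac{du}u .
$$
Taking right derivatives at $r=1$ gives $\Lambda(-t\psi')=\frac12\mathbb E[|V|\,I(|U|\le|V|)]$. Now subtract (3.2) with $r=1$. ∎

By the Lévy–Khinchin formula, the symmetric infinitely divisible laws of finite variance are those with characteristic function $e^{-\lambda}$, where
$$
\lambda(t)=at^2+\int_{(0,\infty)}(1-\cos tw)\,\nu(dw),\qquad a\ge0,\quad\int w^2\,\nu(dw)<\infty . \tag{3.3}
$$
Each $p_j(t)=\mathbb E(1-\cos tW_j)$ is of the form (3.3). The next lemma replaces such a function by a monotone majorant without changing the variance.

**Lemma 3.2.** *For $\lambda$ as in (3.3) and $t>0$, define*
$$
\tilde\lambda(t)=t\int_0^t\frac{\lambda(u)}{u^2}\,du=\int_0^1\lambda(st)\,\frac{ds}{s^2}.
$$

1. *We have $\tilde\lambda\ge\lambda$, $\ t\tilde\lambda'=\lambda+\tilde\lambda$, and $\tilde\lambda(t)\le Ct^2$ for some $C$.*
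2. *The function $\tilde\lambda(t)/t$ is nondecreasing, and $\tilde\lambda(t)/t^2$ is nonincreasing.*
3. *For $r>0$, the even extension of $e^{-r\tilde\lambda}$ is the characteristic function of a symmetric unimodal law of finite variance.*

*Proof.* The differential identity is immediate, and $\lambda\le Ct^2$ gives $\tilde\lambda\le Ct^2$. The term $at^2$ is unchanged by the transformation. So for $\tilde\lambda\ge\lambda$ it suffices to show that
$$
\int_0^v\frac{1-\cos u}{u^2}\,du\ge\frac{1-\cos v}{v},\qquad v>0 .
$$
For $v\le\pi$ this holds because the integrand decreases on $(0,\pi]$. For $v>\pi$, the left side is at least its value at $\pi$, hence at least $2/\pi$, and the right side is smaller.

In part 2, the first claim is clear from the definition. The second follows from $(\tilde\lambda/t^2)'=(\lambda-\tilde\lambda)/t^3\le0$.

For part 3, the substitution $v=sw$ shows that $\tilde\lambda$ has the form (3.3), with $\nu$ replaced by the measure with density
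$$
\rho(v)=v^{-2}\int_{w>v}w\,\nu(dw).
$$
This density is nonincreasing, and $\int v^2\rho(v)\,dv=\int w^2\,\nu(dw)$. Replacing $\rho$ by $\min\{\rho,n\}$ gives a normal law convolved with a compound Poisson law that has symmetric unimodal jumps. Apply (U3) and let $n\to\infty$. ∎

**Lemma 3.3.** *If $Z_j$ is unimodal or infinitely divisible, there is a symmetric law of finite variance whose characteristic function $\psi_j$ satisfies*
$$
0\le\psi_j\le\varphi_j,\qquad |t\psi_j'|\le(1-\varphi_j)+(1-\psi_j). \tag{3.4}
$$

*Proof.* If $Z_j$ is unimodal, take $\psi_j=\varphi_j$. By (U1) and (U2), $\varphi_j$ is a mixture of functions $\sin(tv)/(tv)$. The claim follows by averaging the inequality
$$
\Big|\cos u-\frac{\sin u}u\Big|\le2\Big(1-\frac{\sin u}u\Big), \tag{3.5}
$$
which is verified in the appendix.

If $Z_j$ is infinitely divisible, write $\varphi_j=e^{-\lambda}$ and take $\psi_j=e^{-\tilde\lambda}\le\varphi_j$. Then
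$$
|t\psi_j'|=(\lambda+\tilde\lambda)e^{-\tilde\lambda}\le\lambda e^{-\lambda}+\tilde\lambda e^{-\tilde\lambda}\le(1-e^{-\lambda})+(1-e^{-\tilde\lambda}).\qquad∎
$$

### 3.2 Several steps at once

**Theorem 3.4.** *In model (2.1), let $A$ and $S\ne\emptyset$ be disjoint.*

*(a) If each $Z_j$ with $j\in S$ is unimodal or infinitely divisible, then $\Delta(S|A)\le2\sum_{j\in S}\Delta(j|A)$.*

*(b) For arbitrary components, $\Delta(S|A)\le3\sum_{j\in S}\Delta(j|A)$.*

*(c) For arbitrary components, $\Delta(S|A)\le2\sum_{j\in S}\Delta(j|A)+23\max_{j\in S}\Delta(j|A)$.*

*Proof.* Sums and products over covariates run over $S$.

**(a)** Let $\psi=\prod_j\psi_j$, with $\psi_j$ from Lemma 3.3. Define $\bar P_0=\psi$ and $\bar P_1$ in the same way as $P_0$ and $P_1$, but with the success probabilities $1-\psi_j\ge p_j$. By (3.4),
$$
|t\psi'|\le\sum_j\big(p_j+1-\psi_j\big)\prod_{i\ne j}\psi_i\le P_1+\bar P_1 .
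$$
In particular $|t\psi'|\le C\min\{1,t^2\}$. The probability of at most one success decreases when the success probabilities increase. Hence $\bar P_0+\bar P_1\le P_0+P_1$, and
$$
\psi-t\psi'\le P_0+2P_1 . \tag{3.6}
$$
Lemma 3.1 and (3.1) now give (a).

**Preparation for (b) and (c).** Put $q_j=\tilde p_j$, $p=\sum_jp_j$ and $q=\sum_jq_j=\tilde p$. We may assume $p\not\equiv0$, as otherwise all gains vanish. By Lemma 3.2 we have $p\le q\le Ct^2$, $tq'=p+q$ and $q(t)\to\infty$.

Let $V_r$ be independent of $U$, with characteristic function $e^{-rq}$. Lemma 3.1 applies to $V_r$ and gives
$$
D(r):=\Lambda\big((1+r(p+q))e^{-rq}-1\big)=\tfrac12\,\mathbb E\big[\,|U|\,I(|U|\le|V_r|)\big]\ge0 . \tag{3.7}
$$

**(b)** Since $V_r$ is symmetric unimodal, (U1) gives
$$
\mathbb P(|V_r+v|\ge u)\ge\mathbb P(|V_r|\ge u)\qquad\text{for all }u,v.
$$
For $r'>r$, the law of $V_{r'}$ is that of $V_r$ plus an independent variable. So $D$ is nondecreasing.

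For $r$ near $1$, the $r$-derivative of the argument of $\Lambda$ in (3.7) is bounded by $C\min\{1,t^2\}$. We may therefore differentiate under the integral, and obtain
$$
0\le D(1)+D'(1)=\Lambda\big((1+q+2p-q^2-pq)e^{-q}-1\big).
$$
In the appendix we show that, whenever $q\ge p$,
$$
(1+q+2p-q^2-pq)e^{-q}\le P_0+3P_1 . \tag{3.8}
$$
Thus $\Lambda(P_0+3P_1-1)\ge0$, which is (b).

**(c)** Put $\omega=\sum_jp_j^2$. Since $1-p_i\ge e^{-p_i}(1-p_i^2)$, the product of the factors $1-p_i$ over any subset of $S$ is at least $e^{-p}(1-\omega)_+$. The function $x\mapsto(1+p+x)e^{-x}$ is decreasing on $[0,\infty)$, so
$$
P_0+2P_1\ge(1+2p)e^{-p}(1-\omega)_+\ge(1+p+q)e^{-q}(1-\omega).
$$
Using (3.1), $D(1)\ge0$ and $p_j\le q_j$, we find
$$
\Delta(S|A)-2\sum_j\Delta(j|A)\le\sum_j\Lambda\big(p_j\,q_j(1+2q)e^{-q}\big). \tag{3.9}
$$

Multiplying $Y$ by a positive constant multiplies all gains by that constant and dilates $q$. We may therefore assume $q(2)=2$. Put $c_j=q_j(2)/2$, so that $\sum_jc_j=1$. Part 2 of Lemma 3.2 gives
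$$
\begin{aligned}
&q_j\le c_jt\quad\text{and}\quad t^2/2\le q\le t &&\text{for }t\le2,\\
&q_j\le c_jt^2/2\quad\text{and}\quad q\ge t &&\text{for }t\ge2 .
\end{aligned} \tag{3.10}
$$
Let $\chi$ be the even function that equals $1.6$ on $[0,4]$ and $\frac12t^2(1+2t)e^{-t}$ for $t>4$. The appendix verifies, using (3.10), that
$$
q_j(1+2q)e^{-q}\le c_j\chi,\qquad \sum_{n\in\mathbb Z}\ \sup_{|t-n|<1}\chi(t)<23 . \tag{3.11}
$$

It remains to compare $\Lambda(p_j\chi)$ with $\Delta(j|A)$. We use Wiener's argument for positive definite functions; see [10]. The even function $g=\varphi_Up_j/t^2$ is nonnegative and integrable. Its Fourier transform $\hat g$ is nonnegative as well. Indeed, $(1-\cos tw)/t^2$ has transform $v\mapsto\pi(|w|-|v|)_+$, and multiplication by $\varphi_U$ convolves the transform with the law of $U$.

The triangle $\tau(t)=(1-|t|)_+$ has a nonnegative integrable transform. Hence, for every $n$,
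$$
\int g(t)\tau(t-n)\,dt=\frac1{2\pi}\int\hat g(v)\hat\tau(v)\cos(nv)\,dv\le\int g(t)\tau(t)\,dt .
$$
Since $\sum_n\tau(t-n)=1$, it follows from (3.11) that $\Lambda(p_j\chi)\le23\,\Lambda(p_j\tau)$.

On $[0,1]$, (3.10) gives $\tau\le1-q\le1-p\le\prod_{i\ne j}(1-p_i)$. So $\Lambda(p_j\tau)\le\Delta(j|A)$. The right side of (3.9) is therefore at most $23\sum_jc_j\Delta(j|A)$, which proves (c). ∎

### 3.3 Stopping early

A forward step evaluates the individual gains of all remaining covariates. In an additive model, these numbers determine up to a constant factor how much is lost by stopping. For normal noise the factor is two, with no condition on the shape of the components.

**Theorem 3.5.** *In model (2.1), suppose that $\varphi_0$ is nonincreasing on $[0,\infty)$, as it is for normal noise. Then, for every $A$,*
$$
\sum_{j\notin A}\Delta(j|A)\le R(A)-\min_JR(J)\le2\sum_{j\notin A}\Delta(j|A).
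$$
*The constant $2$ cannot be lowered. For arbitrary noise the statement holds with $3$ in place of $2$.*

*Proof.* Let $S$ be the complement of $A$, which we may assume nonempty. The middle term is $\Delta(S|A)$, and $\varphi_U=\varphi_0$. The lower bound follows from (3.1) and $P_1\le1-P_0$. The bound with $3$ is Theorem 3.4(b).

Take $\psi_j=(1-\tilde p_j)_+$ and $\psi=\prod_{j\in S}\psi_j$. These need not be characteristic functions. They are locally Lipschitz, however, and by Lemma 3.2 they satisfy (3.4) almost everywhere. So (3.6) holds almost everywhere. Since $(\psi-t\psi'-1)/t^2=((1-\psi)/t)'$ and $1-\psi=O(t^2)$, we get
$$
\int_0^b(P_0+2P_1-1)\,\frac{dt}{t^2}\ge\frac{1-\psi(b)}b\ge0,\qquad b>0 .
$$
The function $\varphi_0$ is a mixture of indicators of intervals $[0,b]$ with $b\le\infty$. Hence $\Lambda(P_0+2P_1-1)\ge0$.

Finally, take $A=\emptyset$ and $d$ normal components of equal variance, and let the variance of the normal noise tend to zero. The ratio of the middle term to the sum tends to $\kappa_d/d$, which tends to $2$ as $d\to\infty$. ∎

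## 4 Other loss functions

The energy score with exponent $\alpha$ [7] assigns to a forecast $F$ and an observation $y$ the loss $\mathbb E|V-y|^\alpha-\frac12\mathbb E|V-V'|^\alpha$, where $V,V'\sim F$ are independent. It is the CRPS for $\alpha=1$ and the squared error of the mean for $\alpha=2$.

**Theorem 4.1.** *Let $1<\alpha<2$, and define the risk in model (2.1) by the energy score. Then Theorem 2.1 holds with $N_k=2k/\alpha+23$ in general, and with $N_k=2k/\alpha$ if each component is unimodal or infinitely divisible. In its last assertion, $N_k$ is rounded up. The inequality of Theorem 2.2 holds with $\kappa_k$ replaced by*
$$
\kappa_{k,\alpha}=\big(1-(1-1/k)^{\alpha/2}\big)^{-1}\ge\frac{2(k-1)}{\alpha} .
$$

*Proof.* Now $R(J)=\frac12\mathbb E|W_0+\sum_{j\notin J}W_j|^\alpha$. The Fourier formulas (2.2), (2.3) and (3.1) hold with $dt/(\pi t^2)$ replaced by a positive multiple of $dt/t^{1+\alpha}$. We redefine $\Lambda$ accordingly and go through the steps that change.

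*Lemma 3.1.* The function $b(u)=\frac12(|u+1|^\alpha+|u-1|^\alpha)-u^\alpha$ is nonincreasing on $[0,\infty)$. For $u\ge1$, the inequality $b'(u)\le0$ is the concavity of $u^{\alpha-1}$. For $u<1$ it follows from
$$
(1+u)^{\alpha-1}-(1-u)^{\alpha-1}\le(2u)^{\alpha-1}\le2u^{\alpha-1}.
$$
Consequently
$$
r^{-\alpha}\Lambda\big(1-\psi(r\,\cdot)\big)=\tfrac12\,\mathbb E\Big[|V|^\alpha\,b\Big(\frac{|U|}{r|V|}\Big)I(V\ne0)\Big]
$$
is nondecreasing in $r$. Differentiating at $r=1$ as before gives $\Lambda(\psi-t\psi'/\alpha-1)\ge0$.

*Lemma 3.2.* Use $\tilde\lambda(t)=(2-\alpha)\int_0^1\lambda(st)s^{-1-\alpha}ds$. It has the form (3.3) and satisfies $t\tilde\lambda'=(2-\alpha)\lambda+\alpha\tilde\lambda$. The same two cases, $v\le\pi$ and $v>\pi$, give
$$
(2-\alpha)\int_0^v\frac{1-\cos u}{u^{1+\alpha}}\,du\ge\frac{1-\cos v}{v^\alpha},
$$
so that $\tilde\lambda\ge\lambda$. Then $\tilde\lambda\le t\tilde\lambda'\le2\tilde\lambda$, which gives part 2. Unimodality of the resulting law is not needed here.

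*Theorem 3.4(a).* The proof of Lemma 3.3 now gives $|t\psi_j'|\le(2-\alpha)p_j+\alpha(1-\psi_j)$. So (3.6) becomes $\psi-t\psi'/\alpha\le P_0+(2/\alpha)P_1$, and (a) holds with factor $2/\alpha$.

*Theorem 3.4(c).* Put $\beta=2/\alpha\in(1,2)$. For $\psi=e^{-q}$ we have $\psi-t\psi'/\alpha=(1+(\beta-1)p+q)e^{-q}$, and
$$
P_0+\beta P_1\ge(1+\beta p)e^{-p}(1-\omega)_+\ge(1+(\beta-1)p+q)e^{-q}(1-\omega).
$$
Thus (3.9) holds with $\beta$ in place of the factor $2$ on its left side. The Fourier transform of $(1-\cos tw)/|t|^{1+\alpha}$ is a positive multiple of $|v+w|^\alpha+|v-w|^\alpha-2|v|^\alpha$, which is nonnegative. The rest of (c) is unchanged, and so is the proof of Theorem 2.1.

*Theorem 2.2.* Scale the normal covariates so that $\frac12\mathbb E|W_j|^\alpha=1$, give $\epsilon$ the fraction $\theta$ of their variance, and scale $\xi_j$ so that $\mathbb E\xi_j^\alpha=c/\theta$. Then (2.5) holds with $(a+\theta)^{\alpha/2}$ in place of $\sqrt{a+\theta}$. The lower bound follows as before. For the upper bound, use $1-\prod_j\varphi_j\le\sum_j(1-\varphi_j)$, with the normal terms grouped into one factor, and $|x-x'|^\alpha\le x^\alpha+x'^\alpha$ for $x,x'\ge0$. Now take $c$ slightly above $k^{\alpha/2}-(k-1)^{\alpha/2}$. The stated bound on $\kappa_{k,\alpha}$ follows from the mean value theorem. ∎

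## 5 Summary and discussion

We have determined how far the optimality of the final forward set in [11] extends to the earlier sets, for additive models with independent covariates and finite variance. With unimodal or infinitely divisible components, the first $k$ population steps gain at least half as much as the best $k$ variables, and $2k$ steps gain at least as much as those variables. For $k\ge2$, one step fewer can fail. In the example, rare large effects receive their full value at once, while each of many normal effects initially receives about half of its share.

Two questions remain. First, for arbitrary components we have proved the factor two only up to an additive constant. We did not optimize the value $23$, and we do not know whether it can be replaced by zero. Second, the results concern the order in which variables enter and the population risk that remains. They do not analyse the stopping test of [11], and they do not cover dependent covariates.

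## Appendix: Elementary calculations

**Inequality (3.5).** The upper bound on $\cos u-\sin(u)/u$ follows from $\cos u\le1$. The lower bound is the Cusa–Huygens inequality $3\sin u\le u(2+\cos u)$ for $u\ge0$. It holds because
$$
\frac d{du}\Big(u-\frac{3\sin u}{2+\cos u}\Big)=\frac{(1-\cos u)^2}{(2+\cos u)^2}\ge0 .
$$

**Inequality (3.8).** The left side equals $((p+q)(2-q)+1-q)e^{-q}$, which is negative for $q\ge2$. Its derivative in $q$ is $(q-3)(p+q)e^{-q}$. It therefore suffices to treat $q=p\le2$, that is, to show
$$
P_0+3P_1\ge(1+3p-2p^2)e^{-p}.
$$
The number $K$ of successes has mean $p$ and satisfies $2I(K=0)+I(K=1)\ge2-K$. Hence $2P_0+P_1\ge2-p$. Also $P_0\le e^{-p}$.

For $p\le3/2$, these two bounds give
$$
e^p(P_0+3P_1)\ge(6-3p)e^p-5=1+3p-s(p),\qquad s(p)=3\sum_{n\ge3}\frac{(n-2)p^n}{n!}.
$$
The ratio $s(p)/p^2$ is increasing. Since $e^{3/2}>4$, we have $s(3/2)=\frac{21}2-\frac32e^{3/2}<\frac92$. So $s(p)\le2p^2$, as required.

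For $3/2\le p\le2$,
$$
P_0+3P_1\ge1-\frac p2\ge(4-2p)e^{-p}\ge(1+3p-2p^2)e^{-p},
$$
where the last step is $(2p-3)(p-1)\ge0$.

**Inequalities (3.11).** The function $(1+2x)e^{-x}$ is at most $2e^{-1/2}$ and decreases for $x\ge1/2$. By (3.10), $q_j(1+2q)e^{-q}$ is therefore at most $c_j$ times

- $2e^{-1/2}<1.22$, for $t\le1$;
- $t(1+t^2)e^{-t^2/2}$, for $1\le t\le2$;
- $\frac12t^2(1+2t)e^{-t}$, for $t\ge2$.

The second expression is largest at $t^2=1+\sqrt2$, where it is below $1.59$. The third is largest at $t=(5+\sqrt{41})/4<3$, where it is below $1.58$, and it decreases afterwards. This proves the first inequality.

In the sum, the nine terms with $|n|\le4$ contribute $14.4$. The others contribute
$$
\sum_{l\ge4}l^2(1+2l)e^{-l}\le144e^{-4}+\int_4^\infty t^2(1+2t)e^{-t}\,dt=454e^{-4}<8.4 .
$$
The total is less than $23$.
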